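\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathrm{GAP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Depth and Heteroscedasticity in Gaussian Networks]{Depth Governs the Minimax Error of Learning Sparse Directed Acyclic Graphs from Heteroscedastic Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well the edge weights of a linear Gaussian structural equation model can be estimated when the causal order is unknown and the noise variances may differ. Consider well-conditioned models on $m$ nodes with in-degree at most $d$, depth at most $L$, and noise variances with mean absolute deviation at most $\eta$. We assume neither faithfulness nor a minimum edge strength. We show that the minimax squared error per node from $n$ samples is of order
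\[
\min\{1,\ L(\eta+n^{-1/2}+d\log m/n)\},
\]
up to a factor $(\log L)^8$ in the middle term. The lower bound requires $4\le d\le m^{1/4}$, $3\le L\le m$ and $n\ge(\log m)^2$. In this range, the worst-case tolerance for heteroscedasticity is of order $1/L$, and not knowing the order multiplies the sparse regression rate by $L$ even under equal variances. A convex mixed-integer program attains the upper bound and may be stopped early. If the range of the variances is at most $\eta$, a polynomial-time search attains it with $(\log m/n)^{1/2}$ in place of $n^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Related Works}
Two assumptions dominate the study of linear Gaussian Bayesian networks. Under the first, the noise variances are equal, and the distribution determines the directed acyclic graph and its weights \citep{pb}. The graph can then be learned by sequential search \citep{gh,cdw} or by integer programming \citep{manzour,kuc}. Under the second, the variances are arbitrary. The target is then a Markov equivalence class, and guarantees rest on faithfulness and on beta-min conditions over many orderings \citep{vgb}.

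\citet{xu} work under the second assumption. They find a change of variables that makes the negative log-likelihood convex, and they obtain a mixed-integer program with an early stopping rule. Their main argument for this generality is an experiment in which equal-variance methods lose accuracy as the variances spread apart. The experiment leaves a basic question open. How much of this loss is unavoidable, and which feature of the graph controls it?

The answers known to us require a margin. \citet{lb} show that least squares identifies the graph when the largest variance ratio is below $1+\xi/m$, where $\xi$ is the score gap to the best incorrect graph. Under equal variances and a fixed minimum edge weight, \citet{gta} prove that exact recovery has sample complexity of order $d\log(m/d)$. \citet{dky} remove the condition number from such bounds, and give a three-node example in which nearly equal variances fail to identify the graph. \citet{shin} recover the graph in polynomial time from order $d\log m$ samples, given a fixed margin between conditional variances. A single weak edge can make each of these guarantees vacuous. \citet{zhao} does allow weak edges and a bounded variance ratio, and studies honest confidence intervals for one effect when a mediator model competes with a confounder model. We know of no earlier minimax rate for the weight matrix of a large graph under bounded heteroscedasticity.

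\subsection{Our Contributions}
We determine this rate jointly in the dimension, sample size, in-degree, depth and heteroscedasticity. Under the conditions stated in the abstract, the minimax squared error per node $\mathcal R$ satisfies
\begin{equation}\label{eq:rate}
c\min\Big[1,\,L\Big\{\eta+\frac{1}{n^{1/2}(\log L)^{8}}+\frac{d\log m}{n}\Big\}\Big]
\le \mathcal R\le
C\min\Big[1,\,L\Big\{\eta+\frac{1}{n^{1/2}}+\frac{d\log m}{n}\Big\}\Big].
\end{equation}
The three terms have different sources.
\begin{enumerate}
\item[(i)] The term $L\eta$ is the cost of non-identifiability, and it remains with infinite data. It involves neither the number of nodes nor a score gap.
\item[(ii)] The middle term shows that nearly $L^2$ samples can be necessary, even if all variances are known to equal one and all degrees are at most six.
\item[(iii)] The term $Ld\log m/n$ is specific to high dimensions. With a known order, nodewise best subset regression has error $\mathcal O(d\log m/n)$. With an unknown order, this term grows by a factor of order $L$.
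\end{enumerate}
The sum $n^{-1/2}+d\log m/n$ is familiar from estimating the explained variance in one sparse regression \citep{vg}. Thus \eqref{eq:rate} says that uncertainty about the noise variances passes to the edge weights after multiplication by the depth.

The upper bound comes from an inequality that applies the convex parametrization of \citet{xu} to one layer of the graph at a time (Proposition~\ref{prop:layer}). It leads to a convex mixed-integer program that needs no knowledge of $L$ or $\eta$ (Theorem~\ref{thm:upper}). When the variances are uniformly close, it also gives a polynomial-time estimator (Theorem~\ref{thm:poly}). The lower bound is Theorem~\ref{thm:lower}.

\subsection{Notations and Definitions}
Let $V=\{1,\dots,m\}$ with $m\ge2$. For an $m\times m$ matrix $B$, the graph $\mathcal G(B)$ has the edge $k\to j$ when $B_{kj}\ne0$, and $B_j$ is the $j$th column. For $d\ge1$, let $\mathcal B_d$ be the set of matrices whose graph is acyclic with in-degree at most $d$. The \emph{layer} of a node is the number of nodes on a longest directed path ending there, and the \emph{depth} is the largest layer. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean or operator norm, and $u_+=\max(u,0)$. Positive constants $c,C$ may change between occurrences. In upper bounds they depend only on the constant $\kappa$ below, and in lower bounds they are universal.

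\section{Problem setup}

\subsection{Modeling Framework}
The rows of the $n\times m$ matrix $\X$ are independent copies of
\[
X={B^\star}^{\T}X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega^\star),\qquad \Omega^\star=\diag(\omega^\star_1,\dots,\omega^\star_m).
\]
Let $\Sigma$ be the covariance of $X$, and let $\ell(j)$ be the layer of $j$ in $\mathcal G(B^\star)$. We denote by $\mathcal M$ the class of models that satisfy the following assumptions.

\begin{assumption}[sparsity and depth]\label{a:graph}
$B^\star\in\mathcal B_d$, and $\mathcal G(B^\star)$ has depth at most $L$.
\end{assumption}

\begin{assumption}[conditioning]\label{a:eig}
The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}[average heteroscedasticity]\label{a:het}
$\min_t m^{-1}\sum_j|\omega^\star_j-t|\le\eta$.
\end{assumption}

Assumption~\ref{a:eig} places every conditional variance of a coordinate, given other coordinates, in $[1/\kappa,\kappa]$. It also gives $\|B_j^\star\|\le\kappa$. Assumption~\ref{a:het} permits small deviations at all nodes, or deviations of constant size at a fraction of order $\eta$ of the nodes.

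\subsection{The Minimax Error}
Edges may be arbitrarily weak, so exact recovery is impossible. We measure the squared error per node and define
\[
\mathcal R=\inf\Big\{r:\ \text{some estimator $\hat B$ has }\sup_{\mathcal M}\mathbb P\big(m^{-1}\|\hat B-B^\star\|_F^2>r\big)\le 1/10\Big\}.
\]
This loss controls structural mistakes on the edges that are not weak. Suppose we report the entries of $\hat B$ larger than $b/2$ in magnitude. Then the number of false or reversed edges reported, plus the number of missed edges of magnitude at least $b$, is at most $4\|\hat B-B^\star\|_F^2/b^2$.

\section{A convex mixed-integer programming framework}

\subsection{A Layer Inequality}
Following \citet{xu}, represent a model $(B,\Omega)$ by $\Gamma=(I-B)\Omega^{-1/2}$. Its precision matrix is $\Gamma\Gamma^\T$, and its standardized noise is $\Gamma^\T X$. If it has the same distribution as $(B^\star,\Omega^\star)$, then $U={\Gamma^\star}^{-1}\Gamma$ is orthogonal. In that case $\|U-I\|_F^2$ is the mean squared distance between the two standardized noise vectors.

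\begin{proposition}\label{prop:layer}
Let $(B,\Omega)$ and $(B^\star,\Omega^\star)$ be acyclic models with the same positive definite covariance, and put $D=\sum_j\ell(j)\log(\omega_j/\omega_j^\star)$. Then
\[
\text{\rm(a)}\quad \|U-I\|_F^2\le4D,\qquad\qquad
\text{\rm(b)}\quad \sum_{j,k}|\ell(j)-\ell(k)|\,U_{jk}^2\le 2D.
\]
\end{proposition}

The proof is in Appendix~\ref{app:layer} and uses none of Assumptions~\ref{a:graph}--\ref{a:het}. The average of two acyclic matrices need not be acyclic, so convexity cannot be applied directly. We instead use the true model before a given layer, the competing model after it, and their average on that layer. This hybrid is always acyclic.

Part (a) bounds the distance between equivalent models by one weighted sum of log-variance ratios. Part (b) will control the sampling noise in that sum, uniformly over all orderings.

\subsection{The Mixed-Integer Program}
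Proposition~\ref{prop:layer} suggests looking for a graph whose residual variances are small and close to each other. Let $r_j(B)=\|\X_j-\X B_j\|^2/n$ and define
\begin{equation}\label{eq:phi}
\Phi(B)=\frac1m\sum_j r_j(B)+\min_t\frac1m\sum_j|r_j(B)-t|
=\min_t\Big[t+\frac2m\sum_j\{r_j(B)-t\}_+\Big].
\end{equation}
The first form is least squares with a penalty on heteroscedasticity. The second is a conditional value-at-risk \citep{ru}, and it shows that $\Phi$ is convex. With the acyclicity constraints of \citet{manzour}, we obtain the program
\begin{equation}\label{eq:mip}
\begin{aligned}
\min_{B,t,u,g,z}\quad& t+\frac2m\sum_j u_j\\
\text{s.t.}\quad& u_j\ge0,\qquad u_j\ge r_j(B)-t,\qquad B_{jj}=0,\qquad \sum_{k\ne j} g_{kj}\le d &&(j\in V),\\
& |B_{kj}|\le\kappa g_{kj},\qquad z_j-z_k\ge 1-m(1-g_{kj}) &&(k\ne j),
\end{aligned}
\end{equation}
where $g_{kj}\in\{0,1\}$ and $z_j\in[1,m]$. Every feasible $B$ lies in $\mathcal B_d$, and $B^\star$ is feasible.

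\section{Practical aspects: early stopping and a polynomial-time search}

\subsection{Early Stopping}
Let $\hat B^{\rm early}$ be the incumbent of a branch-and-bound run on \eqref{eq:mip}, stopped when the upper and lower bounds differ by at most $\gap$. Since $B^\star$ is feasible,
\begin{equation}\label{eq:gap}
\Phi(\hat B^{\rm early})\le\Phi(B^\star)+\gap .
\end{equation}
We use no other property of the solver.

\subsection{A Top-Down Search}\label{sec:td}
We also analyze a variant of the top-down method of \citet{cdw}. Put $d'=\lceil512\kappa^4\rceil d$, start from $S=\emptyset$, and repeat the following steps until $S=V$.
\begin{enumerate}
\item For each $j\notin S$, regress $\X_j$ on the columns in $S$ by iterative hard thresholding, keeping at most $d'$ coefficients. Start from zero and take $\lceil C\log(2n)\rceil$ steps of size $1/(6\kappa)$.
\item Select the $j$ with the smallest residual variance. Store its coefficients as column $j$ of $\hat B^{\rm td}$, and add $j$ to $S$.
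\end{enumerate}
For fixed $\kappa$, the number of arithmetic operations is polynomial in $m$ and $n$, with an exponent that does not depend on $d$.

\section{Theoretical results}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:graph}--\ref{a:het} hold and $n\ge Cd\log m$. With probability at least $1-m^{-4}$, every $B\in\mathcal B_d$ satisfies
\[
\frac1m\|B-B^\star\|_F^2\le CL\Big[\eta+\frac1{n^{1/2}}+\frac{d\log m}{n}+\{\Phi(B)-\Phi(B^\star)\}_+\Big].
\]
In particular, by \eqref{eq:gap}, the bound holds for $\hat B^{\rm early}$ with $\gap$ as the last term.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Stopping at a gap of order $n^{-1/2}+d\log m/n$ leaves the rate unchanged. The zero matrix has error at most $\kappa^2$, so Theorem~\ref{thm:upper} gives the upper bound in \eqref{eq:rate} for every $n$.

\begin{theorem}\label{thm:poly}
Suppose Assumptions~\ref{a:graph} and \ref{a:eig} hold, $\max_j\omega_j^\star-\min_j\omega_j^\star\le\eta$, and $n\ge Cd\log m$. With probability at least $1-2m^{-4}$,
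\[
\frac1m\|\hat B^{\rm td}-B^\star\|_F^2\le CL\Big\{\eta+\Big(\frac{\log m}{n}\Big)^{1/2}+\frac{d\log m}{n}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The analyses of top-down search cited above show that every step selects a correct node. Theorem~\ref{thm:poly} allows incorrect selections at any number of steps and bounds their combined effect.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are universal constants $c,\kappa_0>0$ such that the following holds. If $\kappa\ge\kappa_0$, $\eta\ge0$, $4\le d\le m^{1/4}$, $3\le L\le m$ and $n\ge(\log m)^2$, then
\[
\mathcal R\ge c\min\Big[1,\ L\Big\{\eta+\frac{1}{n^{1/2}(\log L)^{8}}+\frac{d\log m}{n}\Big\}\Big].
\]
The first term already arises for models with all noise variances in $[1,1+\eta]$. The other two arise for models with all noise variances equal to one, and the second for graphs of total degree at most six.
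\end{theorem}

The proof is in Appendix~\ref{app:lower}. It starts from a path whose weights grow slowly from one end, stay constant, and decay slowly toward the other end. Reversing the path preserves its distribution and changes each noise variance only slightly. This gives the first term. The two paths are faithful and Markov equivalent, so knowing the equivalence class would not remove this term.

For the other terms, we imitate the small variance differences within a model whose variances are all one. The third term uses many undetectably weak parents. The second uses weak paths that lead from one end of the main path back to the other. Directed return paths would hide the reversal, but they would also create cycles. We replace them by random acyclic orientations whose low-order moments nearly match those of the cyclic ones.

\section{Discussion}
Under the conditions of Theorem~\ref{thm:lower}, with the other parameters fixed, the minimax error is of order $\min(1,L\eta)$ for all large $n$. Shallow networks therefore tolerate a level of heteroscedasticity that does not shrink with their size. For deep networks, the worst case supports the concern of \citet{xu} that equal variances are a fragile basis for orienting edges.

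Our results concern worst-case error averaged over nodes. They do not give sharp rates for a single coefficient, and models with a variance margin can be much easier. We have not determined the correct power of $\log L$ in the middle term. We also do not know whether the rate in Theorem~\ref{thm:upper} can be reached in polynomial time when only the average deviation of the variances is small.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:layer}}\label{app:layer}
Put $\delta_j=\log(\omega_j/\omega^\star_j)$. In both models the product of the noise variances is $\det\Sigma$, so $\sum_j\delta_j=0$.

\emph{Part (a).} For a vector $\gamma$ with $\gamma_j>0$, let $f_j(\gamma)=-2\log\gamma_j+\gamma^\T\Sigma\gamma$. If $\Gamma'$ has a positive diagonal and acyclic off-diagonal support, then $\det\Gamma'=\prod_j\Gamma'_{jj}$. Hence
\begin{equation}\label{eq:min}
\sum_j f_j(\Gamma'_j)=-\log\det(\Gamma'{\Gamma'}^\T)+\tr(\Gamma'{\Gamma'}^\T\Sigma)\ge\log\det\Sigma+m=\sum_jf_j(\Gamma^\star_j).
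\end{equation}
We have $f_j(\Gamma_j)=f_j(\Gamma_j^\star)+\delta_j$ and $(\Gamma_j-\Gamma^\star_j)^\T\Sigma(\Gamma_j-\Gamma_j^\star)=\|(U-I)_j\|^2$. Convexity of $-\log$ and the parallelogram law give
\[
f_j\{(\Gamma_j+\Gamma_j^\star)/2\}\le f_j(\Gamma^\star_j)+\delta_j/2-\|(U-I)_j\|^2/4 .
\]

Fix a layer $t$. Let $\Gamma'_j$ equal $\Gamma^\star_j$ if $\ell(j)<t$, equal $(\Gamma_j+\Gamma^\star_j)/2$ if $\ell(j)=t$, and equal $\Gamma_j$ if $\ell(j)>t$. Put $S=\{j:\ell(j)<t\}$. Every edge of $\Gamma'$ ending in $S$ is a true edge and starts in $S$, so no cycle meets $S$. True edges ending in layer $t$ also start in $S$, so every edge with both ends outside $S$ belongs to $\mathcal G(B)$. Thus $\Gamma'$ is acyclic, and \eqref{eq:min} yields
\[
\frac14\sum_{\ell(j)=t}\|(U-I)_j\|^2\le\frac12\sum_{\ell(j)=t}\delta_j+\sum_{\ell(j)>t}\delta_j .
\]
Summing over $t$ gives $\|U-I\|_F^2/4\le\sum_j\{\ell(j)-1/2\}\delta_j=D$.

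\emph{Part (b).} Let $T=\{j:\ell(j)>t\}$. No true edge leaves $T$, so $\Gamma=\Gamma^\star U$ gives $\Gamma_{TT}=\Gamma^\star_{TT}U_{TT}$. Principal submatrices inherit acyclicity, and therefore $\log\{(\det U_{TT})^2\}=-\sum_{j\in T}\delta_j$. Apply $x\ge1+\log x$ to the squared singular values of $U_{TT}$. By orthogonality of $U$,
\[
\|U_{T^cT}\|_F^2=\|U_{TT^c}\|_F^2=|T|-\|U_{TT}\|_F^2\le\sum_{j\in T}\delta_j .
\]
Sum over $t\ge1$. A pair $(j,k)$ is separated $|\ell(j)-\ell(k)|$ times, and $\sum_j\{\ell(j)-1\}\delta_j=D$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The matrix $Z=\X\Gamma^\star$ has independent standard normal entries. Put $\hat S=Z^\T Z/n$, $q_j^\star=\hat S_{jj}=r_j(B^\star)/\omega_j^\star$ and $\Delta=md\log m/n$.

We use two standard facts \citep[see][]{vershynin}. First, for a fixed symmetric matrix $A$, with probability at least $1-2e^{-x}$,
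\begin{equation}\label{eq:hw}
|\tr\{A(\hat S-I)\}|\le C\|A\|_F(x/n)^{1/2}+C\|A\|x/n .
\end{equation}
Second, if $n\ge Cs\log m$, then with probability at least $1-m^{-10}$,
\begin{equation}\label{eq:rip}
\|u\|^2/(2\kappa)\le\|\X u\|^2/n\le2\kappa\|u\|^2\quad\text{for all $u$ with at most $s$ nonzero entries.}
\end{equation}

As in \citet{vgb}, we compare each candidate with the population model for its ordering. For an ordering $\pi$, let $(B^\pi,\Omega^\pi)$ be obtained by regressing each variable on all its predecessors under $\Sigma$. Define $\Gamma^\pi$, $U^\pi$ and $D^\pi$ as in Proposition~\ref{prop:layer}. Then $Z^\pi=ZU^\pi$ has independent standard normal entries, and
\[
\X_j=\X B^\pi_j+(\omega_j^\pi)^{1/2}Z_j^\pi ,
\]
where $Z_j^\pi$ is independent of the columns of $\X$ that precede $j$. Let $q_j^\pi=\|Z^\pi_j\|^2/n$.

Let $P=(P_j)$ assign to each node at most $d$ of its predecessors. Let $\Pi_j$ be the orthogonal projection onto the span of $\X B^\pi_j$ and the columns $\X_k$, $k\in P_j$. Put $\chi_j=\|\Pi_jZ_j^\pi\|^2$, which depends on $\pi$ and $P$. Finally, define $\psi(u)=\min(u^2,|u|)$, $W=\diag\{\ell(j)\}$, and
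\[
A^\pi=U^\pi W(U^\pi)^\T-W,\qquad F^\pi=U^\pi(\Omega^\pi)^{1/2}-(\Omega^\star)^{1/2}.
\]

\begin{lemma}\label{lem:events}
With probability at least $1-m^{-4}$, inequality \eqref{eq:rip} holds with $s=2d$, and for all $\pi$ and $P$,
\begin{align}
\textstyle\sum_j\{\chi_j/n+\psi(q_j^\pi-1)\}&\le C\Delta,\label{e1}\\
|\tr(A^\pi\hat S)|&\le D^\pi/2+CL\Delta,\label{e2}\\
\|\X(B^\pi-B^\star)\|_F^2/n&\le CD^\pi+C\Delta,\label{e3}\\
\textstyle\sum_j|q_j^\star-1|&\le Cm/n^{1/2}.\label{e4}
\end{align}
\end{lemma}

\begin{proof}
Fix $\pi$ and $P$. Given the columns preceding $j$, the variable $\chi_j$ is chi-squared with at most $d+1$ degrees of freedom, and all earlier $\chi_k$ are determined. Hence $\E\exp(\sum_j\chi_j/4)\le2^{m(d+1)/2}$. The $q_j^\pi$ are independent, and \eqref{eq:hw} gives $\E\exp\{cn\psi(q_j^\pi-1)\}\le2$. There are at most $m^{m(d+1)}$ pairs $(\pi,P)$, so Markov's inequality and a union bound give \eqref{e1}. Without the union bound, the same argument gives $\sum_j\psi(q^\star_j-1)\le Cm/n$. This implies \eqref{e4}, because $|u|\le\psi(u)+\psi(u)^{1/2}$.

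Next, $\tr A^\pi=0$ and $\|A^\pi\|\le L$. Proposition~\ref{prop:layer}(b) gives
\[
\|A^\pi\|_F^2=\|U^\pi W-WU^\pi\|_F^2=\sum_{j,k}\{\ell(j)-\ell(k)\}^2(U^\pi_{jk})^2\le2LD^\pi .
\]
Apply \eqref{eq:hw} with $x=12m\log m$, and take a union bound over $\pi$. Then $|\tr(A^\pi\hat S)|\le C(LD^\pi\Delta)^{1/2}+CL\Delta$, which implies \eqref{e2}.

For \eqref{e3}, note that $\X(B^\star-B^\pi)=ZF^\pi$ and $\|F^\pi\|\le2\kappa^{1/2}$. Applying \eqref{eq:hw} to $F^\pi(F^\pi)^\T$ in the same way gives $\|ZF^\pi\|_F^2/n\le2\|F^\pi\|_F^2+C\Delta$. Moreover,
\[
|(\omega_j^\pi)^{1/2}-(\omega^\star_j)^{1/2}|\le\kappa|\Gamma^\pi_{jj}-\Gamma^\star_{jj}|,\qquad
\|\Gamma^\pi-\Gamma^\star\|_F\le\kappa^{1/2}\|U^\pi-I\|_F .
\]
Thus $\|F^\pi\|_F^2\le C\|U^\pi-I\|_F^2\le CD^\pi$ by Proposition~\ref{prop:layer}(a).

For large enough constants, each of the five claims fails with probability at most $m^{-10}$.
\end{proof}

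\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:events}. Fix $B\in\mathcal B_d$, a topological ordering $\pi$ of its graph, and its parent sets $P$.

\emph{Step 1: a bound at each node.} The residual $\X_j-\X B_j$ equals $(\omega^\pi_j)^{1/2}Z_j^\pi+\X(B_j^\pi-B_j)$, and the second summand lies in the range of $\Pi_j$. Therefore $r_j(B)=\omega_j^\pi y_j+p_j$, where
\[
y_j=q_j^\pi-\chi_j/n,\qquad p_j=\|(\omega^\pi_j)^{1/2}\Pi_jZ^\pi_j+\X(B_j^\pi-B_j)\|^2/n .
\]
In particular,
\begin{equation}\label{eq:fit}
\|\X(B_j^\pi-B_j)\|^2/n\le2p_j+2\kappa\chi_j/n .
\end{equation}
For $w\in[\kappa^{-2},\kappa^2]$ we have $w-1-\log w\ge c(w-1)^2$. With the same $c$, considering $|y-1|\le1$ and $|y-1|>1$ separately gives $|(w-1)(y-1)|\le c(w-1)^2+C\psi(y-1)$. Together these show that $\log w\le(w-1)y+C\psi(y-1)$.

Take $w=\omega_j^\pi/t$ and $y=y_j$, and use that $\psi$ is $2$-Lipschitz. For every $t\in[1/\kappa,\kappa]$,
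\begin{equation}\label{eq:node}
\log(\omega_j^\pi/t)+p_j/t\le r_j(B)/t-q_j^\pi+C\{\chi_j/n+\psi(q_j^\pi-1)\}.
\end{equation}

\emph{Step 2: weighting by layers.} Take $t=\omega_j^\star$ in \eqref{eq:node}, multiply by $\ell(j)$, and sum over $j$. We have $\sum_j\ell(j)q_j^\pi=\sum_j\ell(j)q_j^\star+\tr(A^\pi\hat S)$, so \eqref{e1} and \eqref{e2} give
\[
\frac{D^\pi}2+\frac1\kappa\sum_jp_j\le\sum_j\ell(j)\frac{r_j(B)-r_j(B^\star)}{\omega^\star_j}+CL\Delta .
\]
Each column of $B-B^\star$ has at most $2d$ nonzero entries. By \eqref{eq:rip}, \eqref{eq:fit}, \eqref{e1} and \eqref{e3}, we have $\|B-B^\star\|_F^2\le C(D^\pi+\sum_jp_j+\Delta)$. Hence
\begin{equation}\label{eq:emp}
\|B-B^\star\|_F^2\le CL\sum_j|r_j(B)-r_j(B^\star)|+CL\Delta .
\end{equation}

\emph{Step 3: using the objective.} Put $\zeta=\eta+n^{-1/2}+d\log m/n+\{\Phi(B)-\Phi(B^\star)\}_+$, and let $t^\star$ be a median of the $\omega_j^\star$. Assumption~\ref{a:het} and \eqref{e4} give
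\begin{equation}\label{eq:truth}
m^{-1}\textstyle\sum_j|r_j(B^\star)-t^\star|\le C\zeta .
\end{equation}
It follows that $\Phi(B^\star)\le t^\star+C\zeta$, and then that $\Phi(B)\le t^\star+C\zeta$.

Now sum \eqref{eq:node} with $t=t^\star$ and no weights. Here $\sum_j\log(\omega_j^\pi/t^\star)=\sum_j\log(\omega_j^\star/t^\star)\ge-\kappa m\eta$ and $\sum_jq_j^\pi=\sum_jq_j^\star$. By \eqref{e1} and \eqref{e4}, the mean $\bar r$ of the $r_j(B)$ is therefore at least $t^\star-C\zeta$.

The first form of \eqref{eq:phi} now shows that both $|\bar r-t^\star|$ and $\min_t m^{-1}\sum_j|r_j(B)-t|$ are at most $C\zeta$. The minimizing $t$ is then within $C\zeta$ of $\bar r$, so $m^{-1}\sum_j|r_j(B)-t^\star|\le C\zeta$. Combining this with \eqref{eq:truth} and \eqref{eq:emp} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
We use Theorem~1 of \citet{jtk}. Let $f$ be a least squares objective whose Hessian has eigenvalues in $[\alpha,\beta]$ on every support of size at most $2d'+d$, where $d'\ge32(\beta/\alpha)^2d$. Run iterative hard thresholding from zero, with sparsity $d'$ and step size $2/(3\beta)$. After $\mathcal O[(\beta/\alpha)\log\{f(0)/\varepsilon\}]$ steps, its value is at most $\varepsilon$ above the minimum of $f$ over $d$-sparse vectors.

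With probability at least $1-m^{-4}$, inequality \eqref{eq:rip} holds with $s=3d'$, and $\max_j|q_j^\star-1|\le C(\log m/n)^{1/2}$. On this event the cited result applies to every regression in Section~\ref{sec:td}, with $\alpha=1/\kappa$, $\beta=4\kappa$, $f(0)\le2\kappa$ and $\varepsilon=1/n$.

At any stage, the first node outside $S$ in a true topological ordering has all its parents in $S$. This holds whether or not the earlier selections were correct. The selected node therefore has residual variance at most $\max_jr_j(B^\star)+1/n$. By \eqref{eq:phi}, every $B$ satisfies $\min_jr_j(B)\le\Phi(B)\le\max_jr_j(B)$. Hence
\[
\Phi(\hat B^{\rm td})-\Phi(B^\star)\le\max_jr_j(B^\star)-\min_jr_j(B^\star)+1/n\le\eta+C(\log m/n)^{1/2}.
\]
Apply Theorem~\ref{thm:upper} with $d'$ in place of $d$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It is enough to prove the bound for each of the three terms separately. All three constructions use the following path. Its slow taper is in the spirit of the nearly normal weighted shifts of \citet{berg}.

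\begin{lemma}\label{lem:chain}
Let $N,K$ be integers with $1\le K\le(N+1)/3$, and let $0<\theta\le1/(10K)$. Put $w_i=1+\theta$ for $i\le K$ and $w_i=1$ for $i>K$. There are $a_1=0$ and $a_2,\dots,a_N\in(0,1/3)$ with $\sum_ia_i^2\ge NK\theta/6$ such that the linear forms
\[
e_i(y)=y_i-a_iy_{i-1},\qquad e_i'(y)=y_{N+1-i}-a_iy_{N+2-i}
\]
satisfy $\sum_ie_i(y)^2/w_i=\sum_ie_i'(y)^2/w_i$ for all $y\in\mathbb R^N$.
\end{lemma}

\begin{proof}
Let $v_i=(1+\theta)^{\min(i,K,N+1-i)}$, and let $a_i^2=(v_i-w_i)/v_{i-1}$ for $i\ge2$. Consider the Gaussian Markov chain $Y$ whose innovations $e_i(Y)$ are independent with variances $w_i$. Then $Y_i$ has variance $v_i$. The correlation of $Y_{i-1}$ and $Y_i$ is positive, with square
\[
1-w_i/v_i=1-1/\min(v_{i-1},v_i).
\]
These variances and correlations determine the law, and they are unchanged when the indices are reversed. This proves the identity.

Also, $a_i^2\le v_i-1\le e^{1/10}-1<1/9$. For the $N+1-2K\ge N/3$ indices with $K<i\le N+1-K$, we have $a_i^2=1-(1+\theta)^{-K}\ge K\theta/2$.
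\end{proof}

Write $Q_Y$ for the common quadratic form in Lemma~\ref{lem:chain}. Let $A^+$ and $A^-$ be the weight matrices of the forward path, with innovations $e_i$, and of the backward path, with innovations $e_i'$. The next lemma is a form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
Fix $J$ disjoint sets of $N$ nodes with $JN\ge m/8$. Draw $x$ uniformly from $\{+,-\}^J$, and then draw a model whose weight matrix on the $i$th set is $A^{x_i}$. Suppose the model lies in $\mathcal M$ with probability at least $9/10$. Suppose also that changing one coordinate of $x$ changes the law of $\X$ given $x$ by at most $1/4$ in total variation. Then $\mathcal R\ge cK\theta$.
\end{lemma}

\begin{proof}
Given an estimator, guess $x_i$ by choosing the nearer of $A^+$ and $A^-$. A wrong guess contributes at least $\|A^+-A^-\|_F^2/4\ge NK\theta/12$ to the squared error. Each guess is wrong with probability at least $3/8$, so at least $J/8$ guesses are wrong with probability at least $2/7$. Since $2/7-1/10>1/10$, some model in $\mathcal M$ has error per node at least $K\theta/768$ with probability above $1/10$.
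\end{proof}

In each construction, unused nodes are isolated and have variance one.

\subsubsection{The heteroscedasticity term}
Assume $\eta>0$. Take $N=L$, $K=\lfloor(L+1)/3\rfloor$, $\theta=\min\{\eta,1/(10K)\}$ and $J=\lfloor m/L\rfloor$. Use independent forward or backward paths with innovation variances $w_i$. These models lie in $\mathcal M$, and by Lemma~\ref{lem:chain} they all have the same distribution. Lemma~\ref{lem:assouad} gives $\mathcal R\ge c\min(1,L\eta)$.

\subsubsection{The middle term}
All noise variances in this construction equal one. We use a standard consequence of Pinsker's inequality: if two precision matrices have eigenvalues in $[1/5,3]$, the laws of $n$ samples from them are within $Cn^{1/2}\|\Theta-\Theta'\|_F$ in total variation.

Let $c_0$ be a small constant and $L_0$ a large one. If $L<L_0$, take $N=2$, $K=1$, $\theta=c_0n^{-1/2}$ and $J=\lfloor m/2\rfloor$, and use $A^\pm$ with unit variances. The two precision matrices differ by $a_2^2\diag(1,-1)$, so Lemma~\ref{lem:assouad} gives $\mathcal R\ge cn^{-1/2}$, as required.

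Now let $L\ge L_0$, and put $M=\lceil2\log L\rceil$ and $k=M^2+1$. We use moment matching, as in \citet{lns}. The next lemma combines the symmetrization of \citet{mp} with interpolation at perfect squares, a device also used by \citet{spalek}. For a signed measure, $\|\cdot\|_1$ denotes its total absolute mass.

\begin{lemma}\label{lem:signed}
There are signed measures $\nu_+,\nu_-$ on the non-constant vectors of $\{\pm1\}^k$ with $\|\nu_\pm\|_1\le2M^{1/2}$, such that $\int p\,d\nu_\pm=p(\pm\mathbf 1)$ for every polynomial $p$ of degree less than $M$. Moreover, $\nu_\pm=\phi_\pm P_0$ for a probability measure $P_0$ on the non-constant vectors and functions with $|\phi_\pm|\le4M^{1/2}$.
\end{lemma}

\begin{proof}
Let $\mu_w$ be uniform on the vectors with $w$ minus signs. The mean under $\mu_w$ of a product of $r$ distinct minus-sign indicators is $\binom wr/\binom kr$. Thus $\int p\,d\mu_w$ is a polynomial in $w$ of degree less than $M$. Lagrange interpolation at $w=1^2,\dots,M^2$ shows that $\nu_+=\sum_{i=1}^Mc_i\mu_{i^2}$ has the required moments, where
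\[
c_i=\prod_{j\le M,\ j\ne i}\frac{j^2}{j^2-i^2}=2(-1)^{i-1}\binom{2M}{M-i}\Big/\binom{2M}{M}.
\]
We have $\sum_i|c_i|\le4^M/\binom{2M}M\le2M^{1/2}$. Let $\nu_-$ be the image of $\nu_+$ under negation, and take $P_0=(|\nu_+|+|\nu_-|)/(2\|\nu_+\|_1)$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $H(s)$ be a symmetric matrix that is affine in $s\in\{\pm1\}^k$, with $n\|H(s)\|_F^2\le1/64$ for all $s$. Let $P_s$ be the law of $n$ centered Gaussian samples with precision $I+H(s)$. If a signed measure $\mu$ annihilates all polynomials of degree less than $M$, then $\|\int P_s\,d\mu(s)\|_1\le2\cdot4^{-M}\|\mu\|_1$.
\end{lemma}

\begin{proof}
For independent standard normal vectors $\xi_1,\dots,\xi_n$ and complex $|z|\le4$, put
\[
\Lambda_s(z)=\det\{I+zH(s)\}^{n/2}\exp\Big\{-\frac z2\sum_i\xi_i^\T H(s)\xi_i\Big\}.
\]
The eigenvalues $\lambda$ of $H(s)$ satisfy $|z\lambda|\le1/2$, so principal logarithms of the factors $1+z\lambda$ make $\Lambda_s$ analytic. The value $\Lambda_s(1)$ is the likelihood ratio of $P_s$, and the coefficient of $z^r$ is a polynomial in $s$ of degree at most $r$. Gaussian integration gives
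\[
\E|\Lambda_s(z)|=\prod_\lambda\Big\{1+\frac{(\lambda\operatorname{Im}z)^2}{(1+\lambda\operatorname{Re}z)^2}\Big\}^{n/4}\le\exp\{n|z|^2\|H(s)\|_F^2\}\le e^{1/4}.
\]
By Cauchy's formula on $|z|=4$, the coefficient of $z^r$ has mean absolute value at most $e^{1/4}4^{-r}$. The terms with $r<M$ vanish after integration against $\mu$. Summing the others gives the bound.
\end{proof}

\emph{Step 1: the return networks.} We define undirected graphs with two ends, called \emph{links}. A link of level $0$ consists, in series, of an edge, an \emph{inner path} of $k$ edges, and another edge. A link of level $i+1$ consists, in series, of an edge, three links of level $i$ in parallel, and another edge. The first and last edges of a link are its \emph{stems}.

A \emph{return network} is a link of level $h=\lceil\log_2(32M^2)\rceil$ between two \emph{terminals} $T'$ and $T$. It has no cycles of length three or four. Its number of nodes $G$ is at most $CM^23^h\le CM^{5.2}$. We describe an orientation by signs, with $+$ for the direction from $T'$ toward $T$. A link has sign $\sigma$ if both its stems do.

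Given $x\in\{+,-\}$, orient the stems recursively. The top link has sign $x$. Within a link of sign $\sigma$, one uniformly chosen sublink gets sign $-\sigma$ and the other two get sign $\sigma$. Each branching node then has two incoming and two outgoing edges. Let $\mathcal I$ be the set of level-$0$ links that have sign $x$, as do all the links containing them. Then $|\mathcal I|=2^h$.

Given the stems, consider the following two laws for the sign vectors $s_i$ of the inner paths.
\begin{itemize}
\item Under the \emph{cyclic law}, choose $i\in\mathcal I$ uniformly and set $s_i=x\mathbf 1$. Draw all other inner paths independently from $P_0$.
\item Under the \emph{acyclic law}, the inner paths have density $g_+/\E g_+$ with respect to the product of copies of $P_0$, where $g=2^{-h}\sum_{i\in\mathcal I}\phi_x(s_i)$.
\end{itemize}
Our models use the acyclic law. The cyclic law is used only for comparison.

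Under the product measure, $\E g=1$ and $|g|\le4M^{1/2}$. Hoeffding's inequality gives $\mathbb P(g<0)\le\exp\{-2^h/(32M)\}\le e^{-M}$. Therefore
\begin{equation}\label{eq:trunc}
\E\big|g_+/\E g_+-g\big|\le2\,\E(-g)_+\le8M^{1/2}e^{-M}.
\end{equation}

Under the cyclic law, the distribution of the out-degrees of the non-terminal nodes does not depend on $x$. To see this, choose $i$ by descending from the top link. At each level, the ordered pair formed by the sublink containing $i$ and the sublink of sign $-x$ is uniform over its six values. Equivalently, the sublink containing $i$ is uniform, and its two siblings get the signs $+$ and $-$ in random order. In this description, $x$ affects only the edges of one directed path between the terminals. Reversing that path preserves the out-degrees of its interior nodes.

\emph{Step 2: the models.} Set
\[
N=\lfloor L/2\rfloor,\qquad K=\lfloor L/(2G)\rfloor,\qquad \theta=c_0\min\{1/K,(nG)^{-1/2}\},\qquad b=\theta^{1/2}.
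\]
For large $L_0$ and small $c_0$, Lemma~\ref{lem:chain} applies. A \emph{block} consists of path nodes $Y_1,\dots,Y_N$ and $K$ return networks with terminals $T_i',T_i$. Given $x$, orient the networks independently by the acyclic law, and give their edges weight $b$. Attach them to the path as follows.
\begin{itemize}
\item If $x=+$, use $A^+$ on the path. For $i\le K$, add $bT_i$ to the equation of $Y_i$ and $be_i'(Y)$ to the equation of $T_i'$.
\item If $x=-$, use $A^-$ on the path. For $i\le K$, add $bT_i'$ to the equation of $Y_{N+1-i}$ and $be_i(Y)$ to the equation of $T_i$.
\end{itemize}

This graph is acyclic. A directed cycle that used an inner path would have to traverse all of it, which is impossible because its signs are not constant. Without the inner paths, what remains of the networks consists of trees attached at the terminals. The graph on the path nodes and terminals is acyclic by construction.

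Fix a topological ordering. Whenever two network nodes have a common child in their network, join the earlier to the later by a \emph{correcting edge} of weight $\theta$. The graph remains acyclic. Each node meets at most two correcting edges, so the in-degree is at most four and the total degree is at most six.

The block has $N+KG\le L$ nodes, so its depth is at most $L$. Its weight matrix has norm at most $1/3+Cb\le1/2$, so its precision matrix $\Theta$ has eigenvalues in $[1/4,9/4]$. We take $J=\lfloor m/L\rfloor$ independent blocks. The resulting model lies in $\mathcal M$.

\emph{Step 3: the precision matrix of a block.} Write $y_v$ for the coordinate of node $v$, and $t_i,t_i'$ for the terminal coordinates. The quadratic form of $\Theta$ is the sum of the squared structural residuals. Take $x=+$.

For a network node $v$, let $p_v$ be the sum of the coordinates of its parents along network edges. The node $T_i'$ has no such parents, and for it we put $p_v=e_i'$ instead. Let $c_v$ be the corresponding sum along correcting edges. The squared residual at $v$ is
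\[
(y_v-bp_v-\theta c_v)^2=y_v^2-2by_vp_v+\theta p_v^2-2\theta y_vc_v+(2b\theta p_vc_v+\theta^2c_v^2).
\]
Two network parents $u,u'$ of $v$ contribute $2\theta y_uy_{u'}$ to $\theta p_v^2$. In the sum over $v$, this is cancelled by the correcting edge between $u$ and $u'$. At the path node $Y_i$, $i\le K$, we use the identity
\[
(e_i-bt_i)^2+t_i^2=\frac{e_i^2}{1+\theta}+(t_i-be_i)^2+\theta t_i^2-\frac{\theta^2e_i^2}{1+\theta}.
\]
Let $\sum'$ run over non-terminal network nodes, and let $\mathrm{out}(v)$ count outgoing network edges. Since $\mathrm{out}(T_i')=1$ and $\mathrm{out}(T_i)=0$, summing the residuals gives
\begin{equation}\label{eq:prec}
y^\T\Theta y=Q_0(y)+\theta\sum\nolimits'_v\mathrm{out}(v)\,y_v^2+y^\T Ry,
\end{equation}
where
\[
Q_0=Q_Y+\sum_{i\le K}\{(t_i-be_i)^2+(t_i'-be_i')^2+\theta t_i^2+\theta t_i'^2\}+\sum\nolimits'_vy_v^2-2b\sum_{\text{network edges }uv}y_uy_v .
\]
The form $Q_0$ does not depend on the orientations. By Lemma~\ref{lem:chain}, the same calculation for $x=-$ gives \eqref{eq:prec} with the same $Q_0$.

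The remainder $y^\T Ry$ is a sum of $\mathcal O(KG)$ forms with coefficients $\mathcal O(\theta^{3/2})$. Each form involves boundedly many variables, and each variable occurs in boundedly many forms. Hence $\|R\|\le C\theta^{3/2}$ and
\[
n\|R\|_F^2\le C(nG\theta^2)(K\theta)\le Cc_0^3 .
\]
Put $\tilde\Theta=\Theta-R$. Replacing $\Theta$ by $\tilde\Theta$ changes the law of the data by at most $Cc_0^{3/2}$ in total variation. The first two terms of \eqref{eq:prec} define $\tilde\Theta$ for every orientation, including cyclic ones. Changing the orientation moves $\tilde\Theta$ by at most $4\theta$ in operator norm, so its eigenvalues always lie in $[1/5,3]$.

\emph{Step 4: comparison with the cyclic law.} Generate the data from $\tilde\Theta$. We replace the acyclic law by the cyclic law in one network at a time, conditioning on the other networks and on all stems.

First replace the density $g_+/\E g_+$ by $g$, at the cost given in \eqref{eq:trunc}. The resulting signed measure chooses $i\in\mathcal I$ uniformly, gives $s_i$ the signed law $\nu_x$, and draws the other inner paths from $P_0$. Condition on $i$ and on those other paths. Then $\tilde\Theta$ is affine in $s_i$. Its Frobenius distance from its value at $s_i=x\mathbf1$ is at most $2\theta G^{1/2}\le2c_0n^{-1/2}$.

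After whitening at that value, Lemma~\ref{lem:match} applies with $\mu=\nu_x-\delta_{x\mathbf1}$, where $\delta$ denotes a point mass. Replacing $\nu_x$ by $\delta_{x\mathbf1}$ therefore costs at most $6M^{1/2}4^{-M}$, and it produces the cyclic law. The total cost over the $K$ networks is at most $14KM^{1/2}e^{-M}\le14M^{1/2}/L$.

Once every network follows the cyclic law, Step 1 shows that the distribution of $\tilde\Theta$ does not depend on $x$. The laws of the data from one block under $x=+$ and $x=-$ are thus within
\[
Cc_0^{3/2}+28M^{1/2}/L\le1/4
\]
in total variation, for small $c_0$ and large $L_0$. Since $G^{3/2}\le C(\log L)^8$, Lemma~\ref{lem:assouad} gives
\[
\mathcal R\ge cK\theta\ge c\min\big[1,\ L/\{n^{1/2}(\log L)^8\}\big].
\]

\subsubsection{The high-dimensional term}
If $m$ is below any fixed constant, or if $d\log m/n\le n^{-1/2}(\log L)^{-8}$, the claim follows from the middle term. We may therefore assume that $m$ is large and that $n<d^2(\log m)^{18}$.

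Put $s=d-1$ and $\theta_0=s\log m/(100n)$. Since $d\le m^{1/4}$, we have $\theta_0\ge cm^{-1/3}$. Set
\[
N=\min(L-1,\lceil m^{1/3}\rceil),\qquad K=\lfloor(N+1)/3\rfloor,\qquad\theta=\min\{\theta_0,1/(10K)\},\qquad\tau=(\theta/s)^{1/2}.
\]
Then $K\theta\ge c\min(1,Ld\log m/n)$.

All noise variances again equal one. Reserve a \emph{pool} of source nodes, divided into $s$ groups of $\lfloor m/(2s)\rfloor$ nodes each. On the other nodes place $J=\lfloor m/(2N)\rfloor$ paths with weights $A^{x_i}$. Each of the first $K$ nodes of a path, counted in its own direction, receives one uniformly chosen parent from each group, with weight $\pm\tau$. All choices and signs are independent and uniform. The in-degree is at most $d$, and the depth is at most $N+1\le L$.

\emph{Conditioning.} Let $H$ be the matrix of weights leaving the pool. By \citet{bvh}, a matrix with at most $m$ rows and columns, fixed entry magnitudes and independent uniform signs has expected norm at most $C\{\sigma+\sigma_*(\log m)^{1/2}\}$. Here $\sigma$ is the largest row or column norm, and $\sigma_*$ is the largest magnitude.

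Each column of $H$ has at most $s$ nonzero entries. The number in each row is binomial with mean at most $4s$, so the expected maximum over rows is at most $C(s+\log m)$. Hence $\E\|H\|\le C\tau(s+\log m)^{1/2}\le C$, where the last step uses $n\ge(\log m)^2$. With probability at least $9/10$, the norm $\|H\|$ is below a universal constant. The matrix $I-B$ is block triangular, and both it and its inverse have norm at most $C(1+\|H\|)$. On this event the model therefore lies in $\mathcal M$, provided $\kappa_0$ is large enough.

\emph{Indistinguishability.} We use the usual mixture calculation for sparse regression \citep[see, for example,][]{cg}. Consider the pool together with one innovation that has pool weights $\beta$, and divide the innovation by $(1+\theta)^{1/2}$. Their joint density $p_u$ is Gaussian, with identity marginal covariances and cross-covariance $u=\beta/(1+\theta)^{1/2}$. Gaussian integration gives $\int p_up_{u'}/p_0=(1-u^\T u')^{-1}$.

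For two independent draws, $|u^\T u'|\le\tau^2O\le1/10$, where $O$ is the number of groups in which the same parent is chosen. The variable $O$ is binomial, with $s$ trials and success probability at most $4s/m$. By Jensen's inequality, the Kullback--Leibler divergence of the $n$-sample mixture from $p_0^{\otimes n}$ is at most
\[
\log\E(1-u^\T u')^{-n}\le\log\E e^{2n\tau^2O}\le4s^2e^{2n\tau^2}/m\le4d^2m^{-0.98}.
\]

Given $x$ and the pool data, the innovation columns are independent under the mixture. Compare the law of the pool and one path with the law under which that path is independent of the pool and has precision form $Q_Y$. By Lemma~\ref{lem:chain}, this reference law has innovation variances $w_i$ in both directions. For either direction of the path, the divergence is therefore at most
\[
4Kd^2m^{-0.98}\le Cm^{1/3+1/2-0.98},
\]
which tends to zero. The other paths are conditionally independent of this one given the pool. Pinsker's inequality and the triangle inequality now verify the remaining condition of Lemma~\ref{lem:assouad}. Thus $\mathcal R\ge c\min(1,Ld\log m/n)$, which completes the proof of Theorem~\ref{thm:lower}. \qed

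\end{document}
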